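# Covariate Shift Correction through Unknown Polynomial Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the label depends on the features only through a low-dimensional representation h(X), covariate shift can in principle be corrected with the density ratio of h(X). When h is nonlinear and must be learned, this can fail, because two representations may explain the source equally well and disagree on the target. We show that correction succeeds for polynomial maps with a nonsingular leading part, which is a generic condition. We assume bounded features and a source density that covers a convex set of representation values. The two domains may have disjoint supports. For two such maps with bounded density ratios and arbitrary bounded links, the target discrepancy is at most a multiple of the source discrepancy, plus a term for the uncovered source mass. For fixed degree and representation dimension, the multiple is polynomial in the number of features and the conditioning parameters. Up to the same extra term, this gives the low-dimensional regression rate for Lipschitz links. With known feature distributions and finitely many candidate maps, it gives the parametric rate for target risks, whatever the link. For scalar representations we verify the coverage condition under bounded log-concave sources, and we show that transfer holds exactly when the interior level sets are irreducible. The guarantees concern sample size, not running time.

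## 1 Introduction

Suppose that labeled examples come from a source domain with feature distribution $P$ on $\mathbb R^D$. Predictions are needed in a target domain with feature distribution $Q$, where no labels are available. Under covariate shift, the regression function $f(x)=\mathbb E[Y\mid X=x]$ is common to both domains. The classical correction weights the source by $dQ/dP$ [2, 3]. In high dimension this ratio is often exponentially large or does not exist.

Stojanov, Gong, Carbonell and Zhang [1] observed that the density ratio of a sufficient representation $h:\mathbb R^D\to\mathbb R^d$ can be used in its place. They fitted a linear $h$ and left nonlinear representations as an open direction.

The obstacle is that sufficiency can be checked only on the source. To benefit from a learned representation, one needs it to remain sufficient where the source has no data. We study this question for $f=g\circ h$, where $h$ is an unknown polynomial map of degree $k$ and $g$ is an unknown link. For fixed $k$ and $d$ we prove the following.

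- **An exact criterion** for scalar $h$ and sources with connected open support. Overlap of the representation determines the target labels exactly when the interior level sets of $h$ are irreducible (Theorem 1).
- **A transfer inequality** in every dimension $d$, for nonsingular maps, bounded features and a source that covers a convex set of representation values (Theorem 2). It is linear in the source error, uniform over bounded measurable links, and polynomial in $D$ and the conditioning parameters. An additive term accounts for uncovered source mass.
- **Learning guarantees** under the same conditions (Theorems 3 and 4). For scalar nonsingular $h$, Lipschitz links and bounded log-concave sources, polynomially many samples suffice and no coverage assumption is needed (Corollary 1).

**Related Work** Jiao et al. [4] extend [1] to neural representations. They assume that the ambient ratio $dQ/dP$ is bounded above and below. Clivio et al. [5] bound the bias of an arbitrary representation, assuming a square-integrable ambient ratio. We need no ambient ratio.

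Aaronson et al. [6] allow singular shifts for linear representations, but require overlap on the joint span of the true and the learned features. We use only the two separate laws, and the second can be checked from unlabeled data. Bhattacharjee et al. [7] give abstract conditions under which an unknown feature map can be identified for transfer. Our results establish a quantitative form of such identifiability for a concrete nonlinear class. Kalavasis et al. [8] extrapolate functions that are themselves polynomials, and Dong and Ma [9] extrapolate additive models. Here $f$ need not be continuous.

Several ingredients of the proofs have precedents. Convexity plays the role it has in Cook's theorem on intersecting sufficient subspaces [10]. Gradient alignment is used for nonlinear dimension reduction in [11]. Lemma 1 is a relative of the de Rham–Saito division lemma [12], and Lemma 4 has the form of Hajłasz's pointwise inequality [13]. The pairwise comparison in Section 3.2 follows [14, 15].

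## 2 Motivation

In each example below, two representations $h$ and $h'$ fit the source labels perfectly and have density ratio at most 2. They predict differently on the target, and no amount of data can decide between them.

1. *A fold.* Let $P$ be uniform on $[0,1]$, with $f(x)=x$ there, and let $Q$ be uniform on $[3.5,4]$. Then $h=(x-2)^2$ predicts $4-x$, while $h'=(x-2.25)^2$ predicts $4.5-x$.
2. *A level set that splits.* Let $P$ be uniform on $[-1,1]\times[1,2]^2$, with $Y=1\{x_1>0\}$. Obtain $Q$ by changing the sign of $x_3$. Then $h=x_1x_2$ and $h'=x_1x_3$ predict opposite labels.
3. *A gap.* Let $P$ be uniform on two small balls around $\pm(1,1)$, and let $Y$ indicate the ball. Let $Q$ be uniform on an equal ball around $(1,-1)$. Then $h=x_1$ and $h'=x_2$ predict opposite labels.

The first two failures are algebraic. The third comes from a hole in the source's range of representation values. Once both kinds of failure are excluded, is low-dimensional overlap enough, and at what cost in $D$?

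## 3 A Nonlinear Low-Dimensional Reweighting Approach

We begin with scalar representations and unlimited data. Let $h$ be a polynomial of degree exactly $k\ge1$ on $\mathbb R^D$, with $D\ge2$. Consider

- any source whose density is positive on a connected open set and zero elsewhere;
- any target $Q$ and polynomial $h'$ of degree at most $k$ such that $h(X)$ and $h'(X)$ each have a bounded density ratio;
- any Borel links $g,g'$.

Say that $h$ *transfers* if, in all these cases, $g\circ h=g'\circ h'$ holds $Q$-almost surely whenever it holds $P$-almost surely.

**Theorem 1.** *The polynomial $h$ transfers if and only if $h-u$ is irreducible over $\mathbb R$ for every $u$ in the interior of the range of $h$.*

All proofs are in the Appendix. For finite samples and vector representations we need a robust condition.

Fix $k,d\ge1$ and let $D\ge2d+2$. For a polynomial $q$, write $\|q\|$ for the Euclidean norm of its coefficients and $q^{[j]}$ for its homogeneous part of degree $j$. Write $\nabla h$ for the Jacobian and $\sigma(\cdot)$ for the $d$-th singular value. Throughout, $C$ denotes a constant that depends only on $k$ and $d$ and may change between occurrences.

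**Definition.** The class $\mathcal H_T$ consists of the polynomial maps $h:\mathbb R^D\to\mathbb R^d$ of degree $k$, with every $\|h_j\|\le T$, that have the following property. For some real $D\times(2d+2)$ matrix $V$ with orthonormal columns, $H(z)=h^{[k]}(Vz)$ satisfies
$$|H(z)|+\sigma(\nabla H(z))\ge 1/T\qquad\text{for all unit }z\in\mathbb C^{2d+2}.\tag{1}$$
A map is *nonsingular* if it lies in $\mathcal H_T$ for some $T$.

A linear map is nonsingular when it has full rank. A scalar quadratic is nonsingular when its quadratic form has rank at least four. The condition is generic, also in a quantitative sense.

**Proposition 1.** *Almost every polynomial map of degree $k$ is nonsingular. Let $U\ge D$, and let the coefficients of $h$ be independent, each uniform on an interval of length $1/U$ inside $[-U,U]$. Then $h\in\mathcal H_{U^C}$ with probability at least $1-1/U$.*

### 3.1 Learning the Representation

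The learner is given $k,d,T$, a bound $B$ on the weights, and a Borel set $S$ of source points that may receive weight. The default is $S=\mathbb R^D$. Let $\hat P$ and $\hat Q$ denote averages over $n$ labeled source points and $n$ unlabeled target points.

Let $\mathcal L$ be the set of $T$-Lipschitz functions $\mathbb R^d\to[0,1]$, and put
$$\hat v(h')=\sup_{\varphi\in\mathcal L}\big\{\hat Q[\varphi\circ h']-B\,\hat P[1_S\,\varphi\circ h']\big\}.$$
Like the residual of kernel mean matching, $\hat v(h')$ is small when weights in $[0,B]$ can match the two samples in the space of $h'$.

Take a minimal finite set $\mathcal N\subset\mathcal H_T\times\mathcal L$ that approximates every pair $(h,g\circ h)$ within $n^{-1/(d+2)}$, uniformly on $|x|\le T$. Choose the representation and the link together:
$$(\hat h,\hat g)\in\arg\min_{(h',g')\in\mathcal N}\ \hat P\big[(Y-g'(h'(X)))^2\big]+\hat v(h')^2,\qquad \hat f=\hat g\circ\hat h.\tag{2}$$

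### 3.2 Estimating Importance Weights without Learning the Link

When the link is too irregular to learn, one can still estimate $\theta=\mathbb E_Q[w(X)Y]$ for a given $w$ with $|w|\le1$. For binary $Y$, every loss equals $\ell(x,0)+(\ell(x,1)-\ell(x,0))y$. This therefore covers the target risk of any predictor on the full feature space, for any loss in $[0,1]$.

Suppose that $P$ and $Q$ are known and that a finite list $\mathcal H\subset\mathcal H_T$ of candidates is given.

1. Discard the candidates that violate the overlap condition A3 below.
2. For each unordered pair $h_1,h_2$, choose a signed weight function $\beta$ with $|\beta|\le\Gamma$ that minimizes the imbalance $\sup_\phi|\mathbb E_P[\beta\phi]-\mathbb E_Q[w\phi]|$. The supremum is over $[-1,1]$-valued functions of $h_1$ alone or of $h_2$ alone, and $\Gamma\ge B$ is the factor $T^C$ in Theorem 2. Set $\hat\theta_{h_1h_2}=\hat P[\beta Y]$.
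3. Choose $\hat h$ to minimize $\max_{h'}\hat\theta_{\hat hh'}-\min_{h'}\hat\theta_{\hat hh'}$, and output $\hat\theta=\hat\theta_{\hat h\hat h}$.

For the pair $\hat h,\hat h$, we may take $\beta$ to be the density ratio of $\hat h(X)$ under $wQ$ and $P$. The output is then an ordinary low-dimensional reweighting.

## 4 Theoretical Analysis

One parameter $T\ge\max(D,B)$ bounds all scales.

**A1 (model).** In both domains, $|X|\le T$, $Y\in[0,1]$ and $f=g\circ h$. Here $h\in\mathcal H_T$ and $g:\mathbb R^d\to[0,1]$ is Borel.

**A2 (coverage).** The source has a density $p$. There is a Borel set $G$ whose points satisfy
$$|x|\le T,\qquad\sigma(\nabla h(x))\ge1/T,\qquad p(x+y)\ge p(x)/T\ \text{ for }|y|\le1/T.$$
There is a closed convex set $K\subset\mathbb R^d$ such that
$$P\big(X\in G,\ |h(X)-u|\le t\big)\ge t^d/T\qquad(u\in K,\ 0<t\le1/T).$$

**A3 (low-dimensional overlap).** $Q(h(X)\in E)\le B\,P(X\in S,\ h(X)\in E)$ for all Borel $E\subset\mathbb R^d$.

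Put $G_K=G\cap h^{-1}(K)$, and let $\zeta=P(S\setminus G_K)$ be the uncovered source mass. The target need not have a density, and its support may be disjoint from that of $P$.

**Theorem 2.** *Assume A1–A3, and let $h'\in\mathcal H_T$ also satisfy A3. For all Borel $g_1,g_2:\mathbb R^d\to[0,1]$,*
$$\mathbb E_Q|g_1\circ h-g_2\circ h'|\ \le\ T^C\,\mathbb E_P|g_1\circ h-g_2\circ h'|+2B\zeta .$$

No overlap is assumed for the pair $(h,h')$. The links may be discontinuous or may ignore some coordinates, so $h$ itself need not be identifiable.

**Theorem 3.** *Assume A1–A3 and $g\in\mathcal L$. With probability at least $1-\delta$, the estimator (2) satisfies*
$$\mathbb E_Q|\hat f-f|\le T^C\Big(n^{-1/(d+2)}+\sqrt{\log(2/\delta)/n}\Big)+2B\zeta .$$

**Theorem 4.** *Assume A1–A3, with $P,Q$ known and $h\in\mathcal H$. Apply the procedure of Section 3.2 to $M$ functions $w$. With probability at least $1-\delta$, all $M$ estimates satisfy*
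$$|\hat\theta-\theta|\le T^C\sqrt{\log(2M|\mathcal H|/\delta)/n}+12B\zeta .$$

The exponent $1/(d+2)$ is optimal for Lipschitz regression even when $h$ is known and there is no shift [16].

The term $\zeta$ can vanish. Suppose that $p$ is continuous and positive on a bounded open set $\Omega$, that $\nabla h$ has full rank there, and that $h(\Omega)$ is convex. Let $S\subset\Omega$ be compact and take $K=\operatorname{conv}h(S)$. By compactness, A2 holds with $\zeta=0$ for some finite $T$.

That argument does not control how $T$ grows with $D$. For scalar representations we can control it.

**Corollary 1.** *Let $d=1$ and $S=\mathbb R^D$. Assume A1 and A3 with parameter $T_0$ and a $T_0$-Lipschitz link. Let $P$ be log-concave with covariance at least $I/T_0$. For $\epsilon\in(0,1)$, run (2) with $T=(T_0/\epsilon)^C$. Then $\mathbb E_Q|\hat f-f|\le\epsilon$ with probability at least $1-\delta$, once $n\ge(T_0/\epsilon)^{C'}\log(2/\delta)$. Both exponents depend only on $k$.*

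The proof of Theorem 2 has three parts. Write $h=c+Ah'+\Theta\psi$, where $\Theta\psi$ is the part of $h$ that is not affine in $h'$.

- Moving along a level set of $h'$ changes $h$ by a vector in the range of $\Theta$. Inside the source, such a move barely changes $g_1\circ h$.
- Nonsingularity forces these moves to span the whole range of $\Theta$, even when they start from a tiny piece of one level set of $h$. Hence $g_1$ is nearly invariant along $\Theta$.
- The identity for $h$ holds on all of $\mathbb R^D$. This invariance therefore makes $h'$ nearly sufficient far from the source as well.

## 5 Conclusion and Discussions

For nonsingular polynomial representations with convex source coverage, the low-dimensional correction of [1] remains valid when the representation is learned and the ambient ratio does not exist. Section 2 shows that neither hypothesis can simply be dropped.

The exponent $C(k,d)$ comes from semialgebraic geometry, and we have not computed it. Both procedures search over exponentially many candidates, and we report no experiments. For $d\ge2$, coverage remains an assumption, and we show only that nonsingularity is sufficient. Sharp exponents and efficient algorithms remain open.

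## Appendix

Write $\langle h'\rangle=\operatorname{span}(1,h_1',\dots,h_d')$. For polynomials of bounded degree in at most $T$ variables, the coefficient norm and the supremum on the unit ball agree within a factor $T^C$. Rotations, and translations of length at most $T$, change these norms by at most such a factor.

### A Rigidity of Level Sets

In this section the maps are defined on $\mathbb R^m$, where $2d+2\le m\le 5d+4+2dk$.

We use the following standard facts [17, 18]. Suppose that $d$ forms cut out a subscheme of complex projective space $\mathbb P^m$ of dimension $m-d\ge1$, whose singular locus has codimension at least two in it. Then the subscheme is a connected normal variety, hence irreducible, and the $d$ forms generate its homogeneous ideal. Regular functions on a normal variety extend across closed sets of codimension at least two. Regular functions on a projective variety are constant.

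**Lemma 1.** *Let $h,h'$ be nonsingular, let $\nabla h(0)$ have rank $d$, and let $\deg q\le k$. Suppose that $\nabla q,\nabla h_1',\dots,\nabla h_d'$ are linearly dependent at all real $x$ near $0$ with $h(x)=h(0)$. Then $q\in\langle h'\rangle$.*

*Proof.* Homogenize $h-h(0)$ to degree $k$, and let $F\subset\mathbb P^m$ be its zero scheme. Homogenize all gradients to degree $k-1$. Let $\Sigma$ and $\Sigma'$ be the sets where $\nabla h$ and $\nabla h'$ have rank below $d$.

By (1), $\Sigma$ misses the set $\{[0:Vz]:H(z)=0\}$. That set is cut out by $1+(m-2d-2)+d=m-d-1$ forms. A projective set of dimension at least $m-d-1$ would meet it, so $\dim\Sigma\le m-d-2$. The same bound holds for $\Sigma'$.

Every component of $F$ has dimension at least $m-d$, and $F$ is smooth of dimension $m-d$ off $\Sigma$. Hence $F$ is a normal irreducible variety whose ideal is generated in degree $k$.

Near $0$, $F$ is a holomorphic graph over $m-d$ coordinates, and real coordinates give real points. The $(d+1)$-minors of $\nabla(q,h')$ vanish at these real points. They therefore vanish on the graph, and so on all of $F$.

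On $F\setminus\Sigma'$ we can thus write $\nabla q=b^\top\nabla h'$ for a unique $b$. By Cramer's rule, $b$ is locally a ratio of forms of equal degree with nonvanishing denominator, so it is regular. Since $F\cap\Sigma'$ has codimension at least two in $F$, the function $b$ extends to $F$ and is constant.

The entries of $\nabla(q-b\cdot h')$ are now forms of degree $k-1$ that vanish on $F$. They must be zero. Taking real parts gives $q\in\langle h'\rangle$. ∎

**Lemma 2.** *Let $T\ge2$, $h,h'\in\mathcal H_T$ and $\sigma(\nabla h(0))\ge1/T$. Let $\deg q\le k$, $\|q\|\le T$ and $\operatorname{dist}(q,\langle h'\rangle)\ge1/T$. Then at some $x$ with $|x|<1/T$ and $h(x)=h(0)$, some $(d+1)$-minor of $\nabla(q,h')$ has absolute value at least $T^{-C}$.*

*Proof.* For each $T$, the admissible triples $(h,h',q)$ form a compact set. For each triple, take the supremum of the absolute minors over the points with $|x|<1/T$, $h(x)=h(0)$ and $\operatorname{rank}\nabla h(x)=d$.

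This supremum is positive by Lemma 1. It is lower semicontinuous in the triple by the implicit function theorem. Its infimum over triples, capped at 1, is therefore a positive number $\lambda(T)$.

The function $\lambda$ is nonincreasing, and it is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function of one variable grows at most polynomially [19, §2.6]. Apply this to $1/\lambda$. ∎

### B Proof of Theorem 2

In this section write $g,g'$ for the two links, and put $\Delta=g\circ h-g'\circ h'$.

We use the inverse function theorem in its usual quantitative form. Suppose that a map has first and second derivatives at most $T^C$ on a ball of radius $T^{-C}$, and that its derivative at the center has inverse of norm at most $T^C$. Then it has a local inverse on a ball of radius $T^{-C}$, with bounds of the same form.

**Lemma 3.** *With $m$ as above, let $h,h'\in\mathcal H_T$ and $\sigma(\nabla h(0))\ge1/T$. Suppose that $h=c+Ah'+\Theta\psi$, where $\psi=(\psi_1,\dots,\psi_s)$ has degree at most $k$, $1\le s\le d$, and $\|\Theta\|,\|\psi_i\|\le T$. Suppose also that $\operatorname{dist}(b\cdot\psi,\langle h'\rangle)\ge|b|/T$ for all $b\in\mathbb R^s$. Then, for some $\rho=T^{-C}$,*
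$$\int_{|u-h(0)|\le\rho}\int_{|b|\le\rho}|g(u+\Theta b)-g(u)|\,db\,du\le T^CI,\qquad I=\int_{|x|\le1/T}|\Delta|\,dx .$$

*Proof.* Put $u_0=h(0)$. Choose $r=T^{-C}\le1/(2dT)$ so that $\sigma(\nabla h)\ge1/(2T)$ on $|x|\le r$.

*Choosing directions.* Let $b$ be a unit vector, and apply Lemma 2 to $b\cdot\psi$ with $1/r$ in place of $T$. This gives a point $x$ with $|x|<r$ and $h(x)=u_0$, and a set of $d+1$ columns. Define a polynomial vector field $\Xi$ by letting $\Xi q$ be the minor of $\nabla(q,h')$ on these columns. Then $\Xi h'=0$, the coefficients of $\Xi$ are at most $T^C$, and $|b\cdot\Xi\psi(x)|\ge T^{-C}$.

Do this $s$ times, each time with $b$ orthogonal to the vectors $\Xi\psi(x)$ already obtained. We get points $x_i$ and fields $\Xi_i$ such that the matrix $W$ with columns $\Xi_i\psi(x_i)$ has $|\det W|\ge T^{-C}$. Its entries are at most $T^C$, so $\|W^{-1}\|\le T^C$.

*One move.* Near $x_i$, use as coordinates $u=h(x)$ and the projection $y$ of $x-x_i$ onto $\ker\nabla h(x_i)$. Let $\chi_i(u,y)$ be the inverse chart, and let $\Phi_i^t$ be the flow of $\Xi_i$.

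Restrict to $|u-u_0|,|y|,|t|\le r_1$, with $r_1=T^{-C}$ small enough. The maps $\chi_i$ and $\Phi_i^t\chi_i$ then take values in $|x|\le1/T$ and have first and second derivatives at most $T^C$. For fixed $t$, they are injective with Jacobian at least $T^{-C}$. Set
$$e_i(u,y,t)=\psi(\Phi_i^t\chi_i(u,y))-\psi(\chi_i(u,y)).$$
Since $h'$ is constant along the flow, $h(\Phi_i^t\chi_i)=u+\Theta e_i$, and
$$|g(u+\Theta e_i)-g(u)|\le|\Delta(\chi_i)|+|\Delta(\Phi_i^t\chi_i)|.$$
Changing variables gives, for every $t$,
$$\iint|g(u+\Theta e_i(u,y,t))-g(u)|\,du\,dy\le T^CI.\tag{3}$$

*Composing moves.* Define $u^{0}=u$ and $u^{i}=u^{i-1}+\Theta e_i(u^{i-1},y_i,t_i)$. Restrict $|u-u_0|$, each $|y_i|$, and the length of $t=(t_1,\dots,t_s)$ to at most $r_2=T^{-C}$.

Because $e_i(u,y,0)=0$, both $|e_i|$ and $|\partial_ue_i|$ are at most $T^C|t_i|$. For $r_2$ small enough, all $u^i$ therefore stay within $r_1$ of $u_0$, and each step differs from the identity by a $\frac12$-Lipschitz map. So $u\mapsto u^{i-1}$ is injective, has Jacobian at least $2^{-d^2}$, and does not depend on $(y_i,t_i)$. Telescoping and (3) give
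$$\iiint|g(u^s)-g(u)|\,du\,dy\,dt\le T^CI.\tag{4}$$

Now $u^s=u+\Theta E(u,y,t)$, where $E=\sum_ie_i(u^{i-1},y_i,t_i)$. We have $E(u,y,0)=0$ and $\partial_tE(u_0,0,0)=W$, and the first two derivatives of $E$ are at most $T^C$. For $r_2$ small enough and every $(u,y)$, the image of $t\mapsto E(u,y,t)$ thus contains a ball $|b|\le\rho$ with $\rho=T^{-C}\le r_2$. The Jacobian of this map is at most $T^C$, so
$$\int_{|b|\le\rho}|g(u+\Theta b)-g(u)|\,db\le T^C\int|g(u^s)-g(u)|\,dt .$$
Integrate over $u$ and $y$, and use (4). ∎

No lower bound on $\Theta$ was used. This is why the result stays uniform as $h'$ approaches $h$, in some or all of its coordinates.

**Lemma 4.** *Let $h,h'\in\mathcal H_T$ on $\mathbb R^D$, and let $h$ satisfy A2. There is a Borel function $\Psi\ge0$ on $K$ with*
$$\mathbb E_P[1_{G_K}\Psi\circ h]\le T^C\,\mathbb E_P|\Delta|$$
*and the following property. If $|x|,|x'|\le T$, $h(x),h(x')\in K$ and $h'(x)=h'(x')$, then*
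$$|g(h(x))-g(h(x'))|\le\Psi(h(x))+\Psi(h(x')).$$
*If $g\in\mathcal L$, the condition $h'(x)=h'(x')$ may be dropped after adding $T^C|h'(x)-h'(x')|$ to the right side.*

*Proof.* Project each $h_j$ orthogonally onto $\langle h'\rangle$. This gives $h=c+Ah'+\Theta\psi$, where $\psi_1,\dots,\psi_s$ are orthonormal and orthogonal to $\langle h'\rangle$, with $s\le d$ and $\|\Theta\|\le T^C$.

The forms $H'$ associated with $h'$ in (1) have a common complex unit zero. Evaluating (1) there shows that $\|b\cdot h'^{[k]}\|\ge T^{-C}|b|$. Hence $\|A\|\le T^C$. If $s=0$, take $\Psi=0$. Assume now that $s\ge1$.

*Step 1: slices of bounded dimension.* For $1\le j\le k$, the degree-$j$ parts of the polynomials $q\in\operatorname{span}(1,h,h')$ form a space of dimension at most $2d$. Choose unit vectors that maximize the evaluation determinant of a basis of this space. By Cramer's rule, the supremum of $|q^{[j]}|$ on the unit sphere is at most $2d$ times its maximum at these vectors.

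Let $L$ be spanned by all these vectors and by the columns of the matrices $V$ for $h$ and $h'$. For each set $J$ of $d$ coordinates, let $L_J=L+\mathbb R^J$. Its dimension is at most $5d+4+2dk$.

Fix $x_0$ with $|x_0|\le T$, and let $\tilde q(y)=q(x_0+y)$ for $y\in L_J$. Then $\tilde q^{[j]}$ differs from $q^{[j]}|_{L_J}$ by at most $T^C\sum_{i>j}\|q^{[i]}\|$ in norm. Descending induction on $j$ gives
$$\|q-q(0)\|\le T^C\|\tilde q-\tilde q(0)\| .$$
Consequently $\operatorname{dist}(b\cdot\tilde\psi,\langle\tilde h'\rangle)\ge T^{-C}|b|$. Translation does not change leading parts, so $\tilde h,\tilde h'\in\mathcal H_{T^C}$.

By the Cauchy–Binet formula, $G$ splits into at most $D^d$ sets $G_J$ on which the $J$-minor of $\nabla h$ has absolute value at least $T^{-C}$. For $x_0\in G_J$, Lemma 3 applies on $x_0+L_J$ with $T^C$ in place of $T$. With a common $\rho=T^{-C}\le1/T$, put
$$\omega(u)=\int_{|b|\le\rho}|g(u+\Theta b)-g(u)|\,db .$$
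Then
$$\int_{|u-h(x_0)|\le\rho}\omega(u)\,du\le T^C\int_{y\in L_J,\ |y|\le1/T}|\Delta(x_0+y)|\,dy .$$
Multiply by $p(x_0)$, integrate over $G_J$, and sum over $J$. On the right, use $p(x_0)\le Tp(x_0+y)$. On the left, A2 gives weight at least $T^{-C}$ to every $u$ in the $\rho/2$-neighborhood $K^+$ of $K$. Thus
$$\int_{K^+}\omega\le T^C\,\mathbb E_P|\Delta| .\tag{5}$$

*Step 2: chaining.* Choose $r=T^{-C}$ with $3r\le\rho$ and $r(1+\|\Theta\|)\le\rho/2$. Let $\bar g(u)$ be the average of $g(u+\Theta b)$ over $|b|\le r$. Comparing independent points of the two averaging balls gives
$$|\bar g(u+\Theta e)-\bar g(u)|\le T^C\int_{|b|\le r}\omega(u+\Theta b)\,db\qquad(|e|\le r).\tag{6}$$
Also $|g(u)-\bar g(u)|\le T^C\omega(u)$.

Let $u=h(x)$ and $u'=h(x')$. Then $u'=u+\Theta e+a$, where $e=\psi(x')-\psi(x)$ has length at most $R=T^C$, and $a=A(h'(x')-h'(x))$.

In the first claim of the lemma, $a=0$. In the Lipschitz claim we may assume $|a|\le r$, since otherwise the added term exceeds 1. In that case $|\bar g(u')-\bar g(u+\Theta e)|\le T|a|$.

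All points $u+t\Theta e+\Theta b$, with $t\in[0,1]$ and $|b|\le r$, lie within $\rho/2$ of the segment $[u,u']\subset K$. Apply (6) along $\lceil R/r\rceil$ equal steps. Both claims follow with
$$\Psi(u)=T^C\Big(\omega(u)+\int_{|b|\le R+r}(\omega1_{K^+})(u+\Theta b)\,db\Big).$$
By Fubini's theorem and (5), $\int_K\Psi\le T^C\mathbb E_P|\Delta|$.

*Step 3: bounded density.* It remains to show that the image of $P|_G$ under $h$ has density at most $T^C$. For $x\in G_J$, the lower bound on $p$ near $x$ gives $p(x)\le T^C\int p\,dx_J$. With the other coordinates fixed, $x_J\mapsto h(x)$ has Jacobian at least $T^{-C}$ on $G_J$. By Bézout's theorem, each value has at most $k^d$ nondegenerate preimages. Apply the change of variables formula, integrate over the other coordinates, and sum over $J$. ∎

**Proof of Theorem 2.** Draw $X\sim Q$. Draw $X_1$ from $P|_S$ conditioned on $h(X_1)=h(X)$, and $X_2$ from $P|_S$ conditioned on $h'(X_2)=h'(X)$. By A3, each has law at most $BP|_S$. Both therefore lie in $G_K$ except with probability $2B\zeta$. When they do, Lemma 4 gives
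$$|\Delta(X)|\le|g(h(X))-g(h(X_2))|+|\Delta(X_2)|\le\Psi(h(X_1))+\Psi(h(X_2))+|\Delta(X_2)| .$$
Otherwise $|\Delta(X)|\le1$. Take expectations and use $B\le T$. ∎

### C Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Let $\eta=n^{-1/(d+2)}$ and $\epsilon_n=\eta+\sqrt{\log(2/\delta)/n}$. On a ball of radius $T^C$, the class $\mathcal L$ has metric entropy at most $T^C\eta^{-d}$ at scale $\eta/2$. A map in $\mathcal H_T$ has at most $T^C$ coefficients. Hence $\log|\mathcal N|\le T^C\eta^{-d}=T^Cn\eta^2$.

Let $\hat R$ be the empirical squared loss, and let $v$ be the population version of $\hat v$. Apply Bernstein's inequality on $\mathcal N$, and Hoeffding's inequality on $\mathcal N$ times an $\eta$-net of $\mathcal L$. With probability $1-\delta$, every $f'=g'\circ h'$ from $\mathcal N$ satisfies
$$\big|\hat R(f')-\hat R(f)-\|f'-f\|_{L^2(P)}^2\big|\le\tfrac12\|f'-f\|_{L^2(P)}^2+T^C\epsilon_n^2,\qquad|\hat v(h')-v(h')|\le T^C\epsilon_n .$$
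By A3, $v(h)=0$. The net point approximating $(h,g)$ therefore has objective at most $\hat R(f)+T^C\epsilon_n^2$. It follows that $\|\hat f-f\|_{L^2(P)}$ and $v(\hat h)$ are both at most $T^C\epsilon_n$.

Apply Lemma 4 with $h'=\hat h$ and $\Delta=f-\hat f$. Let $\Psi_1=\min(1,\Psi)$ on $K$ and $\Psi_1=1$ elsewhere. Define
$$\varphi(z)=\min\Big\{1,\ \inf_{x'\in G_K}\big[\Psi(h(x'))+|\Delta(x')|+T^C|z-\hat h(x')|\big]\Big\}.$$
The Lipschitz claim of Lemma 4, together with $\hat g\in\mathcal L$, gives $|\Delta|\le\Psi_1\circ h+\varphi\circ\hat h$ on $|x|\le T$. Each of the two terms has integral at most $\zeta+T^C\mathbb E_P|\Delta|$ under $P|_S$. For the second term, this follows by taking $x'=x$ in the infimum.

The first term transfers to $Q$ by A3. Since $\varphi/T^C\in\mathcal L$, the second satisfies
$$\mathbb E_Q[\varphi\circ\hat h]\le B\,\mathbb E_P[1_S\,\varphi\circ\hat h]+T^Cv(\hat h).$$
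Adding the two bounds proves the theorem. ∎

**Proof of Theorem 4.** Fix a remaining candidate $h'$. Let $\Delta$ range over the convex symmetric set of functions $g_1\circ h-g_2\circ h'$ with $|g_1|,|g_2|\le1$. The set $\{|\beta|\le\Gamma\}$ is convex and weak-star compact in $L^\infty(P)$. The minimax theorem and Theorem 2, rescaled to links in $[-1,1]$, give
$$\min_\beta\sup_\Delta\big(\mathbb E_Q[w\Delta]-\mathbb E_P[\beta\Delta]\big)=\sup_\Delta\big(\mathbb E_Q[w\Delta]-\Gamma\,\mathbb E_P|\Delta|\big)\le4B\zeta .$$
So every pair containing the true $h$ has imbalance at most $4B\zeta$. By Hoeffding's inequality, with probability $1-\delta$,
$$|\hat\theta_{hh'}-\theta|\le\alpha:=\Gamma\sqrt{2\log(2M|\mathcal H|/\delta)/n}+4B\zeta$$
for all $h'$ and all $w$. The criterion in step 3 is then at most $2\alpha$ at $h$, and hence at $\hat h$. Therefore
$$|\hat\theta_{\hat h\hat h}-\theta|\le|\hat\theta_{\hat h\hat h}-\hat\theta_{\hat hh}|+\alpha\le3\alpha .\qquad∎$$

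### D Proofs of Corollary 1 and Proposition 1

We use two results on a log-concave probability measure $\nu$.

- For a nonzero polynomial $q$ of degree at most $j$, $\nu(|q|\le\tau\,\mathbb E_\nu|q|)\le c\,j\,\tau^{1/j}$, where $c$ is absolute [20].
- For Lipschitz $\phi$, $\min_a\mathbb E_\nu|\phi-a|\le\operatorname{diam}(\operatorname{supp}\nu)\,\mathbb E_\nu|\nabla\phi|$. This is the functional form of the isoperimetric inequality in [21].

**Lemma 5.** *Let $P$ have a log-concave density $p$ on $\mathbb R^N$, with support in $|x|\le U$ and covariance at least $I/U$, where $U\ge\max(N,2)$.*

*(a) There are a convex set $\Omega$ with $P(\Omega)\ge1-1/U$ and a radius $r=U^{-C}$ such that $\frac12\le p(x+y)/p(x)\le2$ for $x\in\Omega$ and $|y|\le2r$.*

*(b) For nonzero $q$ of degree at most $j$, $P(|q|\le\tau\|q\|)\le U^{C_j}\tau^{1/j}$.*

*Proof.* (a) Take $p$ upper semicontinuous, with mode $x^*$. Let $\Omega_0=\{p\ge e^{-4U}p(x^*)\}$. Since $\sqrt{p(x)p(x^*)}\le p((x+x^*)/2)$, we have $P(\Omega_0^c)\le2^Ne^{-2U}\le1/(2U)$.

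One-dimensional marginals of $P$ have density at most $\sqrt U$. So $\Omega_0$ has width at least $1/(2\sqrt U)$ in every direction. By John's theorem it contains a ball of radius $r_0=U^{-C}$.

Shrink $\Omega_0$ about the center of this ball by the factor $1-s$, with $s=1/(10U^2)$, and call the result $\Omega$. Log-concavity gives
$$P(\Omega)\ge(1-s)^Ne^{-4Us}P(\Omega_0)\ge1-1/U.$$
The ball of radius $sr_0$ about any $x\in\Omega$ lies in $\Omega_0$, where the concave function $\log p$ oscillates by at most $4U$. Hence $|\log p(x+y)-\log p(x)|\le4U|y|/(sr_0)$ on that ball.

(b) For fixed $|y|\le r$, part (a) gives $\mathbb E_P[1_\Omega|q(X+y)|]\le2\,\mathbb E_P|q|$. By interpolation, each partial derivative of $q$ at $x$, of any order, is a fixed combination of $C_j$ values $q(x+y)$ with coefficients at most $U^{C_j}$. So at some $x\in\Omega$, all these derivatives are at most $U^{C_j}\mathbb E_P|q|$. Thus $\|q\|\le U^{C_j}\mathbb E_P|q|$, and [20] applies. ∎

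**Proof of Corollary 1.** Put $U=16T_0/\epsilon$. By Theorem 3, it suffices to verify A2 with $T=U^C$ and $\zeta\le4/U$.

Take $\Omega$ and $r$ from Lemma 5, and let $\nu=P(\cdot\mid\Omega)$. Let $K$ be the interval between the $1/U$ and $1-1/U$ quantiles of $h$ under $\nu$. Let $G$ consist of the points within $r$ of $\Omega$ at which $|\nabla h|\ge1/T$.

For $T=U^C$ large enough, these points meet the requirements of A2. Lemma 5(b), applied to a partial derivative of $h$, gives $P(|\nabla h|<1/T)\le1/U$. Hence $\zeta\le4/U$. It remains to check the lower bound in A2 at each $u\in K$.

*Short segments often cross the level set.* Draw $X\sim\nu$ and an independent $y$ uniform on $|y|\le r$. Put $E=\{h>u\}$ and $\pi(x)=\Pr(1_E(x+y)\ne1_E(x))$.

Let $\phi$ be the convolution of $1_E$ with the density proportional to $\min\{1,D(1-|y|/r)\}_+$. This density is at most four times the uniform density, and its gradient is at most $4D/r$ times it. So $|\phi-1_E|\le4\pi$ and $|\nabla\phi|\le4D\pi/r$.

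Since $\min_a\mathbb E_\nu|1_E-a|\ge1/U$, the isoperimetric inequality gives $\mathbb E_\nu\pi\ge U^{-C}$. With at least this probability, the segment $[X,X+y]$ meets $\{h=u\}$.

*Most crossings are regular.* Let $\mathcal R(x,y)$ be the resultant of $s\mapsto h(x+sy)-u$ and its derivative, with formal degrees $k$ and $k-1$. Its part of total degree $k(2k-1)$ is the same resultant formed from $h^{[k]}$.

This part is nonzero for $x,y$ in the range of $V$, because (1) makes $H$ squarefree. The compactness and semialgebraicity argument of Lemma 2, applied to $H$, gives $\|\mathcal R\|\ge U^{-C}$.

Apply Lemma 5(b) to the product of $P$ and the law of $y$, with a suitable power of $U$ in place of $U$. Since $\nu\le2P$, with probability at least $U^{-C}$ the segment meets the level set and also $|\mathcal R(X,y)|\ge U^{-C}$.

The Bézout identity for resultants gives $|\mathcal R(X,y)|\le U^C(|h(z)-u|+|\nabla h(z)|)$ at each point $z$ of the segment. So on this event, for $T=U^C$ large enough, every $z$ on the segment with $|h(z)-u|\le t\le1/T$ lies in $G$.

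These points fill at least a fraction $tU^{-C}$ of the segment, because $h$ is $U^C$-Lipschitz there. A uniform point of the random segment has law at most $4P$. Therefore $P(X\in G,\ |h(X)-u|\le t)\ge t/T$. ∎

**Proof of Proposition 1.** Let $V$ consist of the first $2d+2$ coordinate vectors. Consider the tuples $H$ for which the left side of (1) vanishes at some unit $z$. By elimination theory they form a Zariski closed set, and by Bertini's theorem this set is proper. Its real points therefore lie in the zero set of a nonzero real polynomial $\mathcal D$ that depends only on $k$ and $d$. This proves the first claim.

For the second, Lemma 5(b) gives $|\mathcal D(H)|\ge U^{-C}$ with probability at least $1-1/U$. On the compact set where $\|H\|\le U^C$ and $|\mathcal D(H)|\ge U^{-C}$, the argument of Lemma 2 bounds the left side of (1) below by a fixed power of $1/U$. ∎

### E Proof of Theorem 1

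We first record a fact.

(∗) *Suppose that an irreducible real polynomial $q$ changes sign on a connected open set $\Omega$ and does not divide the polynomial $c$. Then some $x\in\Omega$ has $q(x)=0$, $\nabla q(x)\ne0$ and $c(x)\ne0$.*

To see this, choose $i$ with $\partial_iq\not\equiv0$. The polynomials $q$ and $c\,\partial_iq$ are coprime, so their common zeros have dimension at most $D-2$. Removing these zeros leaves $\Omega$ connected, so $q$ vanishes somewhere on what remains.

*Sufficiency.* Let $\Omega$ be the set where the source density is positive. If $h'\in\langle h\rangle$, both predictions are functions of $h$, and the overlap of $h$ gives the conclusion.

Otherwise, fix $u$ in the interior of $h(\Omega)$. By (∗), the level set $\{h=u\}$ has a regular point in $\Omega$. Suppose that $\nabla h$ and $\nabla h'$ were dependent along the level set near this point. Then $h'$ would equal a constant $a$ there. By (∗) on a small neighborhood, $h-u$ would divide $h'-a$. Since $\deg h'\le\deg h$, this would give $h'\in\langle h\rangle$.

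So $(h,h')$ is a submersion at some point of the level set in $\Omega$. Then $g(u_1)=g'(u_2)$ for almost all $(u_1,u_2)$ in a rectangle, and $g$ is almost everywhere constant near $u$.

Since $h(\Omega)$ is an interval and $h(X)$ has a density under $P$, the functions $g\circ h$ and $g'\circ h'$ equal one constant $P$-almost surely. Each equals it $Q$-almost surely by its own overlap.

*Necessity.* Let $u$ be interior to the range of $h$, with $h-u$ reducible. Since $h-u$ changes sign, we can write $h-u=q^jc$, where $j$ is odd and $q$ is irreducible, changes sign, and does not divide $c$. Reducibility gives $\deg q<k$.

By (∗), and since $D\ge2$, there are two nearby regular zeros $x_0\ne x_1$ of $q$ at which $c$ has the same nonzero sign. Replacing $q$ by $-q$ if necessary, take this sign to be positive. Choose an affine $\ell$ with $\ell(x_0)>0>\ell(x_1)$, and put $h'=q\ell$.

Let $P$ be uniform on a small ball around $x_0$, and let $Q$ be uniform on a much smaller ball around $x_1$. The functions $qc^{1/j}$ and $h'$ vanish and are submersions at both centers. Each therefore has a bounded density ratio, and so does $h=u+(qc^{1/j})^j$.

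The labels $1\{h>u\}$ and $1\{h'>0\}$ agree $P$-almost surely and differ $Q$-almost surely. ∎
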